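# Near-Optimal Threshold Policies for the Linear Age of Incorrect Information With Hybrid ARQ for All Finite Irreducible Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric Markov source monitored through hybrid automatic repeat request (HARQ) under a transmission rate constraint, the Age of Incorrect Information (AoII) is known to be minimized by mixing two threshold policies. We determine how much of this structure survives for an arbitrary finite irreducible source. We consider the linear AoII and a bounded packet count, and the decoding probabilities need not be monotone. A threshold is an age at which the action changes, in either direction, for a fixed source value, estimate and packet count. We prove that $O(\varepsilon^{-2}\log(1/\varepsilon))$ thresholds, drawn at random whenever the estimate is correct, come within a factor $1+\varepsilon$ of the optimum under the same rate constraint. This number does not depend on the source, the channel or the constraint. Mixing two deterministic policies with one threshold each already gives a factor of 12. Conversely, some sources require $\Omega(\varepsilon^{-1/4})$ thresholds. Finitely many thresholds are exactly optimal for each system, but no fixed number is for all systems.

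## I. Introduction

A remote monitor is harmed by errors that persist. The AoII, introduced by Maatouk, Kriouile, Assaad and Ephremides [1], measures this harm by the time since the monitor's estimate was last correct. For symmetric sources, a transmitter with a limited budget should stay silent until the AoII reaches a threshold [1], [2].

Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis [3] extended this principle to HARQ. Their main theorem concerns an $N$-ary symmetric source and non-decreasing decoding probabilities. It states that, whenever transmitting is useful, a mixture of two threshold policies is optimal. They proposed more general sources as future work.

The closest later work is [4], by the same authors. For finite irreducible sources and the linear AoII, it shows that some mixture of two stationary policies is optimal. It then studies policies with one threshold for each source value, estimate and packet count. These match the optimum in its experiments, and a proof of optimality is left open.

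Threshold structure has been established for general sources in two neighboring models. Cosandal, Akar and Ulukus [5] treat continuous time with exponential delays. Luo and Pappas [7] treat an age that restarts whenever the source or the estimate changes. In the present model, the source can move while a packet is in flight, so even a decoded packet need not reset the age. The discrete-time analysis in [6] optimizes within a prescribed threshold class. We know of no earlier guarantee for threshold policies in this model that is uniform over all sources.

The contributions are as follows. They concern the linear AoII, a finite irreducible source and a bounded packet count, and they allow thresholds of either direction.

- A factor $1+\varepsilon$ is achieved with $O(\varepsilon^{-2}\log(1/\varepsilon))$ randomly drawn thresholds per source value, estimate and packet count. The implied constant is absolute, and the rate constraint is not relaxed.
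- A factor of 12 is achieved by mixing two deterministic policies with one such threshold each.
- The exact optimum is achieved by mixing two deterministic policies with finitely many thresholds, whose number depends on the system.
- For every $m$, there is a system on which all mixtures of $m$-threshold policies lose a factor $1+\Omega(m^{-4})$. Thus the class of [4] is not optimal in general, and no fixed number of extra thresholds makes it so.

For symmetric sources the theorem of [3] remains sharper, and it also covers nonlinear penalties, which we do not treat.

Several tools are borrowed. These are the vanishing discount method [8], Lagrangian mixing [9], approximation that preserves the Lagrange multiplier [10], and approximate counting [11]. Proposition 1 follows the saturation-point idea used for stochastic shortest paths in [12]. The opponent who pays a quadratic fee in Section V-F is a familiar device from robust control [13].

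Section II defines the problem. Section III states the Lagrangian results, and Section IV states the main theorems. Section V proves the Lagrangian results. Section VI discusses implementation, and Section VII concludes. The main theorems are proved in the Appendix.

## II. Problem Definition

### A. Communication Model

Time is slotted. In slot $t$, the transmitter waits ($a_t=0$) or sends the current source value ($a_t=1$). A packet takes one slot, feedback is immediate, and the monitor holds the last decoded value.

A packet sent at count $r\in\{0,\dots,r_{\max}\}$ is decoded with probability $p(r)$, independently of the next source transition. We assume only that $r_{\max}<\infty$ and $p(0)>0$. The count increases by one after a failed transmission during which the source does not move. In all other cases it returns to zero. At $r_{\max}$ it may either saturate or wrap around to zero, so truncated HARQ is included. When the estimate is correct, the count stays at zero and the action has no effect.

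### B. Source Model

The source is any irreducible Markov chain with $2\le N<\infty$ states. The AoII is $\delta_t=0$ if the estimate equals the source, and $\delta_t=\delta_{t-1}+1$ otherwise. A maximal run of slots with $\delta_t>0$ is called a *gap*.

### C. Mathematical Formulation

A *configuration* $s$ consists of the source value, the estimate and the count. The initial configuration $s_0$ has a correct estimate. Let $\mathcal S$ be the finite set of configurations reachable from $s_0$, and let $\mathcal M\subset\mathcal S$ contain those with a correct estimate. Write

$$P_a\phi(s)=E[\phi(s_{t+1})\mid s_t=s,\ a_t=a],\qquad \langle\phi\rangle=E\sum_{t=0}^{T-1}\phi_t .$$

Here $\phi_t$ is the value of $\phi$ in slot $t$, and the horizon $T$ is implicit. We use $\|\cdot\|$ for the maximum norm, and $x^{\pm}=\max(\pm x,0)$.

**Definition 1 (Main problem).** Over all causal, possibly randomized policies $\pi$,

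$$\text{minimize } J_\pi=\limsup_{T\to\infty}\frac{\langle\delta\rangle}{T}\quad\text{subject to}\quad C_\pi=\limsup_{T\to\infty}\frac{\langle a\rangle}{T}\le R,$$

where $R\in(0,1]$. The infimum is denoted by $J^*(R)$.

Since $\delta_{T-1}^2/2\le\sum_{t<T}\delta_t$, every policy with $J_\pi<\infty$ satisfies

$$E\delta_T=O(\sqrt T).\tag{1}$$

**Definition 2 (Thresholds).** A *rule* is a map from pairs $(s,\delta)$ to actions. It is an *$m$-threshold rule* if, for each $s$, the action changes at most $m$ times as $\delta$ increases. An *$m$-threshold mixture* follows such a rule and may select a new one in any slot with $\delta_t=0$. The selection may be random and may depend on the past.

The threshold policies of [4] are 1-threshold mixtures in which every change is from waiting to transmitting.

**Definition 3 (Lagrangian problem).** For $K\ge1$ and $\lambda\ge0$, a policy $\psi$ is *$(K,\lambda)$-optimal* if

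$$J_\psi+\lambda C_\psi\le KJ_\pi+\lambda C_\pi\qquad\text{for every policy }\pi.$$

The factor $K$ does not multiply the rate. This is what will allow the constraint to be met exactly.

**Lemma 1.** If actions are chosen by fair coin tosses, the configurations form an irreducible chain on $\mathcal S$. If the transmitter always waits, then $J_0:=\sup_tE\delta_t<\infty$.

*Proof.* Let $x_0$ be the initial source value. From any configuration, wait until the source is at $x_0$ with count zero, transmit once, and wait for the next visit to $x_0$. This reaches $s_0$ with positive probability, which proves irreducibility. The second claim holds because hitting times of a finite irreducible chain have geometric tails. ∎

Let $H$ bound all mean hitting times of the coin-tossing chain.

## III. Structural Results for the Lagrangian Problem

The results of this section are proved in Section V. A quantity is called *locally bounded* if, for a fixed system, it is bounded on bounded intervals of $\lambda$.

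**Lemma 2.** For every $\lambda\ge0$, there exist $g\ge0$ and a function $V(\delta,s)$, $\delta\ge1$, equal to some $h(s)$ for $s\in\mathcal M$, such that

$$\begin{aligned}g+V(\delta,s)&=\min_a\{\delta+\lambda a+P_aV(\delta+1,\cdot)(s)\},&&s\notin\mathcal M,\\ g+h(s)&=P_0V(1,\cdot)(s),&&s\in\mathcal M.\end{aligned}\tag{2}$$

They satisfy $g\le c$ and $-c\le V(\delta,s)\le c\delta$, with $c$ locally bounded. Moreover, $g\le J_\pi+\lambda C_\pi$ for every $\pi$. Under a minimizing rule started at $(\delta,s)$, the hitting time $L$ of $\mathcal M$ has $EL^2<\infty$, and

$$V(\delta,s)=E\Big[\sum_{t=0}^{L-1}(\delta+t+\lambda a_t-g)+h(s_L)\Big].\tag{3}$$

**Proposition 1.** For every $\lambda\ge0$, there is a $(1,\lambda)$-optimal rule that does not depend on $\delta$ for $\delta\ge n$, where $n$ is locally bounded.

The level $n$ depends on the system. To remove this dependence from the number of thresholds, we give each configuration its own time scale.

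**Definition 4 (Exit function).** Given prices $e(s,a)\ge0$, an *exit function* is a map $Y:\mathcal S\to[0,\infty)$ that vanishes on $\mathcal M$ and satisfies

$$Y(s)=\min_a\sqrt{(1+P_aY(s))^2+e(s,a)},\qquad s\notin\mathcal M.\tag{4}$$

A minimizing action $b(s)$ is called the *exit action*.

For $s\notin\mathcal M$, put $d(s)=Y(s)-1-P_{b(s)}Y(s)$. Then (4) gives

$$Y(s)\ge1,\qquad d(s)\ge0,\qquad e(s,b(s))\le2Y(s)d(s).\tag{5}$$

**Lemma 3.** Let the prices $e[Y]$ depend continuously on $Y\ge0$, with $0\le e[Y]\le c(1+\|Y\|)$. Then some $Y$ is an exit function for $e[Y]$, and its norm is bounded in terms of $c$ and $H$ only.

**Lemma 4.** Let $Y$ be an exit function for $e$. For every $c>0$ and every policy with $J_\pi<\infty$,

$$\langle Y\rangle\le\Big(1+\frac1{2c}\Big)\langle\delta\rangle+c\langle e\rangle+o(T).$$

**Proposition 2.** For every $\lambda\ge0$, there is a $(12,\lambda)$-optimal 1-threshold rule with locally bounded thresholds.

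For a factor close to one, we measure the age with a random clock. Fix $\eta\in(0,1/200]$ and put $\Delta(z)=\lceil\eta^2z\rceil$. The *grid* consists of $1$ and its iterates under $z\mapsto z+\Delta(z)$. The clock reads $Z_t=0$ when $\delta_t=0$, and $Z_t=1$ in the first slot of a gap. After each slot of the gap, a reading $z$ becomes

$$z'=\begin{cases}z+\Delta(z)&\text{with probability }1/\Delta(z),\\ z&\text{otherwise,}\end{cases}$$

using independent randomness. Hence

$$Ez'=z+1,\qquad \operatorname{Var}z'\le\eta^2z,\qquad E(z')^2\le z^2+3z.\tag{6}$$

A *clock policy* chooses its action as a function of $(s_t,Z_t)$.

**Proposition 3.** For every $\lambda\ge0$, there is a $(1+100\eta,\lambda)$-optimal clock policy with the following property. For some locally bounded exit function $Y$ and every $s\notin\mathcal M$, the action is constant on the readings $z\le\eta^2Y(s)$ and constant on the readings $z\ge3Y(s)/\eta^2$.

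## IV. Policies for the Constrained Problem

**Theorem 1.** Consider any finite irreducible source, any decoding probabilities with $r_{\max}<\infty$ and $p(0)>0$, and any $R\in(0,1]$.

(a) For every $\varepsilon\in(0,1/2]$, there is a feasible $m$-threshold mixture $\pi$ with

$$J_\pi\le(1+\varepsilon)J^*(R),\qquad m\le c_1\varepsilon^{-2}\log(1/\varepsilon),$$

where $c_1$ is an absolute constant.

(b) There is a feasible policy with $J_\pi\le12J^*(R)$ that chooses between two 1-threshold rules by a single coin toss at time zero.

(c) There is a feasible policy with $J_\pi=J^*(R)$ that chooses between two rules with finitely many thresholds by a single coin toss at time zero.

*Proof.* See Appendix A. ∎

The next theorem shows that the loss in (a) cannot be removed.

**Theorem 2.** There is an absolute constant $c_2>0$ with the following property. For every $m\ge1$, there exist a finite irreducible source, a constant decoding probability $p\in(0,1)$ and a rate $R$ for which every feasible $m$-threshold mixture satisfies

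$$J_\pi\ge(1+c_2m^{-4})J^*(R).$$

*Proof.* See Appendix B. ∎

**Corollary 1.** For $\varepsilon\in(0,1/2]$, let $m(\varepsilon)$ be the least $m\ge1$ for which $m$-threshold mixtures achieve the factor $1+\varepsilon$ on all systems of Section II. Then

$$(c_2/\varepsilon)^{1/4}\le m(\varepsilon)\le c_1\varepsilon^{-2}\log(1/\varepsilon).$$

## V. Proofs of the Structural Properties

### A. Proof of Lemma 2

Let $V_\beta$ be the optimal $\beta$-discounted value for the cost $\delta+\lambda a$, and let $u_\beta$ be its minimum over $\mathcal M$. Always waiting shows that $(1-\beta)u_\beta\le J_0$. Tossing coins until the minimizing configuration is reached shows that

$$V_\beta(\delta,s)\le u_\beta+c(1+\delta),$$

where $c$ is locally bounded and independent of $\beta$.

The age grows by one per slot until $\mathcal M$ is reached. Therefore

$$V_\beta(\delta,s)-u_\beta\ge\inf_\pi E\sum_{t<L}\beta^t\big(\delta_t-(1-\beta)u_\beta\big)\ge-J_0^2 .$$

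Choose $\beta\uparrow1$ along a sequence on which $(1-\beta)u_\beta$ and $V_\beta-u_\beta$ converge pointwise. Each state has finitely many successors, so the discounted Bellman equations converge to (2).

Summing (2) along a policy with $J_\pi<\infty$ and using (1) gives $g\le J_\pi+\lambda C_\pi$. Along a minimizing rule, sum (2) up to time $\min(L,k)$. The lower bound on $V$ bounds $E\min(L,k)^2$ uniformly in $k$. Thus $EL^2<\infty$, and letting $k\to\infty$ gives (3). ∎

### B. Proof of Proposition 1

Let $T^*(s)$ be the minimum expected time to reach $\mathcal M$. For $s\notin\mathcal M$, let $\mathcal A^*(s)$ be the set of actions with $1+P_aT^*(s)=T^*(s)$.

Following such actions gives $V(\delta,s)\le\delta T^*(s)+O(1)$. For $\delta\ge g$, equation (3) gives $V(\delta,s)\ge(\delta-g)T^*(s)+\min h$. Hence $v(\delta,s)=V(\delta,s)-\delta T^*(s)$ is bounded.

The expression minimized in (2) is therefore $\delta(1+P_aT^*(s))+O(1)$. So there is a locally bounded $n$ such that only actions in $\mathcal A^*(s)$ can be minimizing when $\delta\ge n$. For these ages,

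$$g+v(\delta,s)=\min_{a\in\mathcal A^*(s)}\{T^*(s)-1+\lambda a+P_av(\delta+1,\cdot)(s)\}.\tag{7}$$

Since $P_aT^*=T^*-1$, the right side is a contraction on functions equal to $h$ on $\mathcal M$, in the norm $\max_{s\notin\mathcal M}|v(s)|/T^*(s)$. Each $v(\delta,\cdot)$ with $\delta\ge n$ is an arbitrarily high iterate of this contraction, applied to a point of a fixed bounded set. It therefore equals the fixed point.

A minimizing action can thus be chosen independently of $\delta\ge n$. Summing (2) along this rule and using $V\ge-c$ gives $J+\lambda C\le g$. Here and below, the rates of the constructed policies exist as limits, since their actions are functions of a finite Markov chain. ∎

### C. Proof of Lemma 3

Let $\tau(s)\le H$ be the mean time to reach $\mathcal M$ under coin tossing. For $s\notin\mathcal M$, some action has $P_a\tau(s)\le\tau(s)-1$.

Choose $B$ with $B\ge1+\sqrt{c(1+BH)}$. If $0\le Y\le B\tau$, the right side of (4) with prices $e[Y]$ is at most

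$$1+B(\tau(s)-1)+\sqrt{c(1+BH)}\le B\tau(s).$$

Thus (4) defines a continuous map of this compact convex set into itself. Brouwer's theorem gives a fixed point. ∎

### D. Proof of Lemma 4

Define $\hat Y_T=Y(s_T)$. Going backward along the sample path, put $\hat Y_t=0$ if $s_t\in\mathcal M$, and otherwise put

$$\hat Y_t=\sqrt{(1+\hat Y_{t+1})^2+e_t}.$$

The map $y\mapsto\sqrt{(1+y)^2+e}$ is increasing and convex on $y\ge0$. By (4), Jensen's inequality and backward induction, $Y(s_t)$ is at most the conditional expectation of $\hat Y_t$ given the history up to $s_t$.

Consider a gap with $L$ slots before time $T$, and let $\mathcal E$ be the sum of its prices in these slots. The triangle inequality gives

$$\sqrt{(y+\sqrt u)^2+e}\le y+\sqrt{u+e}\qquad(y,u,e\ge0).$$

Hence $\hat Y_t\le L-\delta_t+1+\sqrt{\mathcal E}$ within the gap, with an extra term $\|Y\|$ if the gap is unfinished at time $T$. Apart from that term, the sum of $\hat Y_t$ over the gap is at most

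$$\frac{L(L+1)}2+L\sqrt{\mathcal E}\le\Big(1+\frac1{2c}\Big)\frac{L(L+1)}2+c\,\mathcal E.$$

Sum over the gaps. The extra term contributes at most $\|Y\|E\delta_{T-1}$, which is $o(T)$ by (1). ∎

### E. Proof of Proposition 2

We construct $Y$, $\Psi$ and $\bar g$ such that

$$\rho(s,a):=Y(s)+\lambda a+P_a\Psi(s)-\Psi(s)-\bar g\ge0,\qquad\min_a\rho(s,a)=0,\tag{8}$$

and $Y$ is an exit function for the prices $6\rho$.

For $Y\ge0$, let $\Psi_\beta[Y]$ be the optimal discounted value on $\mathcal S$ for the cost $Y(s)+\lambda a$. It is continuous in $Y$. Tossing coins until a given configuration is reached shows that any two of its values differ by at most $H(\lambda+\|Y\|)$. Hence

$$0\le Y+\lambda a+\beta P_a\Psi_\beta-\Psi_\beta\le(H+1)(\lambda+\|Y\|).$$

Apply Lemma 3 to six times this quantity. The resulting $Y$ is locally bounded, uniformly in $\beta$. As $\beta\uparrow1$, a subsequential limit of $Y$, $\Psi_\beta-\Psi_\beta(s_0)$ and $(1-\beta)\Psi_\beta(s_0)$ has the required properties.

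Define a rule $\psi$ as follows. It takes an action with $\rho=0$ if $s\in\mathcal M$ or $\delta<Y(s)$. Otherwise it takes the exit action. This is a 1-threshold rule.

Let $\phi(\delta,s)=\frac13(\delta-1)^+\min\{Y(s),\delta\}$. We claim that, under $\psi$,

$$\frac\delta3+\rho-Y+E\phi_{\rm next}-\phi\le0.\tag{9}$$

On $\mathcal M$ every term is zero. If $1\le\delta<Y$, then $\rho=0$ and $E\phi_{\rm next}-\phi\le2\delta/3$, so (9) holds. If $\delta\ge Y\ge1$, then (5) gives $\rho\le\delta d/3$, while

$$E\phi_{\rm next}-\phi\le\frac{\delta(Y-1-d)-(\delta-1)Y}{3}=\frac{Y-\delta-\delta d}{3}.$$

In this case the left side of (9) is at most $-2Y/3$.

By (8), every policy satisfies

$$\lambda\langle a\rangle=\bar gT+\langle\rho-Y\rangle+O(1).$$

Summing (9) and using $\phi\ge0$ therefore gives $J_\psi/3+\lambda C_\psi\le\bar g$.

For any $\pi$ with $J_\pi<\infty$, Lemma 4 with $c=1/6$ gives $\langle Y-\rho\rangle\le4\langle\delta\rangle+o(T)$. Thus $\bar g\le4J_\pi+\lambda C_\pi$. Together, these bounds show that $\psi$ is $(12,3\lambda)$-optimal. Since $\lambda$ was arbitrary, the proposition follows. ∎

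### F. Proof of Proposition 3

We first build a value function that varies slowly with the age. We then replace it by simpler functions at very small and very large readings, and bound the cost of doing so.

**Step 1: A regularized value function.** Multiply (2) by $1+\eta$ and rename $\lambda,g,h,V$ accordingly. In this subsection, (2) and (3) thus hold with age cost $(1+\eta)\delta$, and

$$g\le(1+\eta)J_\pi+\lambda C_\pi\quad\text{for all }\pi.\tag{10}$$

Put $q(z)=z^2/(2\eta)$. We construct $W(z,s)$ on the grid, equal to $h(s)$ on $\mathcal M$, such that for $s\notin\mathcal M$,

$$\begin{aligned}Q(y,s)&=\min_a\{y+\lambda a-g+E\,P_aW(y',\cdot)(s)\},\\ W(z,s)&=\sup_{y\ge z}\{Q(y,s)-q(y)+q(z)\}.\end{aligned}\tag{11}$$

Here $y$ ranges over the grid, and the expectation is over the next reading $y'$.

Fix a grid point $\bar z\ge g$, and iterate (11) from $W_0(z,s)=\min h-g(\bar z-z)^+$ for $s\notin\mathcal M$. Taking $y=z$ and using $Ez'=z+1$ shows that $W_1\ge W_0$. Hence the iterates $W_k$ increase.

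To bound them, view $W_k$ as the value of a game that ends on reaching $\mathcal M$ or after $k$ slots. In each slot, an opponent may raise the reading from $z$ to $y$ by paying the transmitter $q(y)-q(z)$.

Let the transmitter ignore the readings and follow the minimizing rule of (3) started at $(1,s)$. The duration $\ell=\min(L,k)$ is then independent of the clock's randomness, so the centered clock increments contribute zero in expectation. Suppose the raises add up to $\Pi$. Since the reading never decreases, the opponent pays at least $\Pi^2/(2\eta)$. The net effect of the raises is therefore at most

$$\Pi\ell-\frac{\Pi^2}{2\eta}\le\frac{\eta\ell^2}{2}\le\eta\sum_{t=1}^{\ell}t.$$

Using $W_0\le\min h$ and letting $k\to\infty$, we obtain from (3)

$$W(z,s):=\lim_kW_k(z,s)\le V(1,s)+(z-1)EL.\tag{12}$$

The increasing limit satisfies (11). The supremum is attained, because $Q$ grows at most linearly.

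Each $W_k$ is non-decreasing in $z$. Indeed, $z'$ is stochastically increasing in $z$, so $Q$ inherits monotonicity from the previous iterate. For $z_1<z_2$, a term $y\ge z_2$ of the supremum is larger at $z_2$ than at $z_1$. A term $z_1\le y<z_2$ is at most $Q(z_2,s)$.

Set $\Psi(s)=W(1,s)$, which is locally bounded. Monotonicity and (11) give

$$\Psi(s)\le W(z,s)\le\Psi(s)+q(z)-q(1).\tag{13}$$

**Step 2: Prices.** Define

$$\rho(s,a)=\lambda a-g+P_a\Psi(s)-\Psi(s),\qquad\sigma(z,s,a)=\big(\rho^-(s,a)-2z/\eta\big)^+.$$

On $\mathcal M$, equations (2) and (12) give $\rho(s,0)\le0$.

For $s\notin\mathcal M$, let $a(z,s)$ be a minimizer in $Q(z,s)$. From $W\ge Q$ and (13), we get $\rho(s,a(1,s))\le0$. We also claim that, for $a=a(z,s)$,

$$z+\lambda a-g+E\,P_aW(z',\cdot)(s)-W(z,s)\le-\sigma(z,s,a).\tag{14}$$

The left side is at most zero because $W\ge Q$. Let $\theta$ attain the supremum defining $W(1,s)$.

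If $z\le\theta$, then $W(z,s)=\Psi(s)+q(z)-q(1)$. By (6) and (13), the left side of (14) is then also at most $\rho+z+3z/(2\eta)\le\rho+2z/\eta$. This proves (14) in this case.

If $z>\theta$, apply (6) and (13) to the identity $\Psi(s)=Q(\theta,s)-q(\theta)+q(1)$. This gives $\rho\ge-2\theta/\eta$ for both actions. Hence $\sigma=0$, and (14) holds again.

By Lemma 3, the prices $e=\eta\rho^+$ have a locally bounded exit function $Y$. Define

$$\omega(s,a)=P_a(Y^2)(s)-Y(s)^2+3Y(s)+e(s,a).$$

Then $\omega\ge0$. This follows from Jensen's inequality if $P_aY\ge Y$. Otherwise $Y\ge1$, and (4) gives $Y^2\le P_a(Y^2)+2Y+1+e$.

**Step 3: The policy.** Let $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}$, where

$$\Phi_1=\Psi+\frac{z^2}{\eta},\qquad\Phi_2=\Psi+\frac{2zY}{\eta},\qquad\Phi_3=W+\eta z^2+\eta^3Y^2.$$

On $\mathcal M$, we have $\Phi=h$, and the policy waits. Elsewhere it finds the smallest index attaining the minimum. It takes the action $a(1,s)$ for index 1, the exit action $b(s)$ for index 2, and $a(z,s)$ for index 3.

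By (13), the following statements hold.

1. If $z\le\eta^2Y$, the index is 1.
2. If $z\ge3Y/\eta^2$, the index is 2.
3. If the index is 1, then $z\le2\eta^2Y$, because $z^2/\eta\le z^2/(2\eta)+\eta z^2+\eta^3Y^2$.
4. If the index is 2, then $z>2Y$.

Statements 1 and 2 give the claimed form of the policy.

**Step 4: Drift.** Let $\mathcal D=z+\lambda a-g+E\Phi_{\rm next}-\Phi$ under this policy. We show that

$$\mathcal D\le-\sigma+3\eta z+8\eta Y+2\eta P_aY+\eta^3\omega.\tag{15}$$

Off $\mathcal M$, we bound $\Phi_{\rm next}$ by the function with the current index.

For index 1, we have $\rho\le0$. By (6) and statement 3,

$$\mathcal D\le\rho+z+3z/\eta\le-\sigma+8\eta Y.$$

For index 2, (5) gives $\rho^+\le2Yd/\eta$. By statement 4,

$$\mathcal D\le z+\rho+\frac2\eta\big[Y-(z+1)(1+d)\big]\le-\rho^-+z+\frac2\eta(Y-z)\le-\sigma.$$

For index 3, (6) and (14) give $\mathcal D\le-\sigma+3\eta z+\eta^3\omega$.

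Finally, in the first slot of a gap,

$$\Phi(1,s)-\Psi(s)\le\min\{1/\eta,\ \eta+\eta^3Y(s)^2\}\le\eta+\eta Y(s)\le2\eta Y(s).$$

So on $\mathcal M$, where $z=0$ and $\sigma=-\rho$, we have $\mathcal D\le-\sigma+2\eta P_0Y$. This proves (15).

The function $\Phi$ is bounded below. Also, $\langle P_aY\rangle=\langle Y\rangle+O(1)$ and $\langle\omega\rangle=\langle3Y+e\rangle+O(1)$. Summing (15) therefore gives

$$\langle Z\rangle+\lambda\langle a\rangle-gT+\langle\sigma\rangle\le\Xi+O(1),\qquad\Xi:=\eta\langle3Z+11Y+e\rangle.\tag{16}$$

Since $Y$ and $e$ are bounded, this implies $\langle Z\rangle=O(T)$.

**Step 5: Accuracy of the clock.** In a given gap, let $M_k$ be the sum of the first $k$ centered clock increments. The reading at age $k$ is $k+M_{k-1}$. Both $M_k$ and $kM_k-\sum_{j=1}^kM_{j-1}$ are martingales. The number $L$ of slots of the gap before time $T$ is a bounded stopping time. Hence, using (6),

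$$E\sum_{k=1}^LM_{k-1}=E[LM_L],\qquad EM_L^2\le\eta^2E\sum_{k=1}^L(k+M_{k-1}).$$

Summing over the gaps and applying the Cauchy–Schwarz inequality, we obtain

$$\langle\delta\rangle-\langle Z\rangle\le\eta\sqrt{2\langle\delta\rangle\langle Z\rangle}\le\eta(\langle\delta\rangle+\langle Z\rangle).$$

Thus

$$\langle\delta\rangle\le(1+3\eta)\langle Z\rangle.\tag{17}$$

In particular, the policy has a finite average AoII.

**Step 6: The error term.** By definition, $\rho^+\le\rho+\sigma+2z/\eta$ and $\langle\rho\rangle=\lambda\langle a\rangle-gT+O(1)$. So (16) gives

$$\langle e\rangle\le2\langle Z\rangle+\eta\Xi+O(1).$$

Lemma 4 with $c=1/2$, together with (17), then gives

$$\langle Y\rangle\le5\langle Z\rangle+\eta\Xi/2+o(T).$$

Substituting both bounds into the definition of $\Xi$ yields $\Xi\le60\eta\langle Z\rangle+7\eta^2\Xi+o(T)$. Therefore $\Xi\le61\eta\langle Z\rangle+o(T)$.

By (10), (16) and (17), the constructed policy $\psi$ satisfies

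$$\frac{1-61\eta}{1+3\eta}J_\psi+\lambda C_\psi\le(1+\eta)J_\pi+\lambda C_\pi\quad\text{for all }\pi.$$

For $\eta\le1/200$, we have $(1+\eta)(1+3\eta)/(1-61\eta)\le1+100\eta$. Rescaling $\lambda$ completes the proof. ∎

## VI. Algorithmic Implementation

After its initial coin toss, the policy of Theorem 1(b) stores one threshold and two actions per configuration. The policy of Theorem 1(a) stores $O(\varepsilon^{-2}\log(1/\varepsilon))$ actions per configuration, together with the location of the interval $[\eta^2Y,3Y/\eta^2]$. It also runs one random counter, shared by all configurations.

For Theorem 1(c), cap the age at the level $n$ of Proposition 1. At the cap, allow only actions in $\mathcal A^*(s)$ and charge $n-1+T^*(s)+\lambda a$. By (7), $V$ solves the Bellman equations of this finite problem with no truncation error.

These statements concern the size of the policies. We make no claim about the time needed to compute them.

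## VII. Conclusion

For the linear AoII with a bounded HARQ packet count, the number of thresholds needed for accuracy $\varepsilon$ is polynomial in $1/\varepsilon$, uniformly over finite irreducible sources, channels and rate constraints. One threshold of either direction already gives a constant factor.

We have not closed the gap between the exponents $1/4$ and $2$, and we have not optimized the factor 12. It also remains open whether Theorem 1(a) holds with deterministic thresholds. Nor do we know whether an absolute constant factor is possible when every threshold must lead from waiting to transmitting.

## Appendix

### A. Proof of Theorem 1

Fix one of Propositions 1–3, with its factor $K$, and put $\Lambda=KJ_0/R$. By local boundedness, the policies it supplies for $\lambda\in[0,\Lambda]$ form a finite family $\mathcal F$. For each such $\lambda$, some $\psi\in\mathcal F$ satisfies

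$$J_\psi+\lambda(C_\psi-R)\le KJ^*(R).\tag{18}$$

Let $I_-$ be the set of $\lambda\in[0,\Lambda]$ for which (18) holds for some $\psi\in\mathcal F$ with $C_\psi\le R$. Define $I_+$ in the same way with $C_\psi>R$. These sets are closed and cover $[0,\Lambda]$. Comparison with always waiting shows that $\Lambda\in I_-$.

If $0\in I_-$, the corresponding policy is feasible and has cost at most $KJ^*(R)$. Otherwise both sets are nonempty, so they intersect. At a common $\lambda$, choose between the two corresponding policies by one coin toss, weighted so that the rate equals $R$. Averaging (18) shows that the cost is at most $KJ^*(R)$. Propositions 2 and 1 now give (b) and (c).

For (a), take $\eta=\varepsilon/100$. In each slot with $\delta_t=0$, draw the clock's trajectory for the next gap in advance. The reading is then a non-decreasing function of the age, so the clock policy follows a rule.

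Consecutive grid points have ratio at least $1+\eta^2$. By Proposition 3, the rule changes its action at most

$$2+\frac{\log(3\eta^{-4})}{\log(1+\eta^2)}=O(\varepsilon^{-2}\log(1/\varepsilon))$$

times at each configuration. ∎

### B. Proof of Theorem 2

We construct a configuration at which the better action alternates across $4m$ equally likely ages. Notation in this proof is local, and all $O(\cdot)$ constants are absolute unless stated otherwise.

**Parameters.** Put $n=4m$, $\sigma=1/(8n)$, $\vartheta=\sigma/(2n+2)$, and $t_j=1+j/(n+1)$ for $1\le j\le n$. Set

$$(\mu_j,b_j)=\begin{cases}(\sigma t_j,\ 2/t_j),&j\text{ odd},\\(2\sigma t_j,\ 1/t_j),&j\text{ even}.\end{cases}$$

Also set $\mu_0=1-\sum_{j\ge1}\mu_j\in[5/8,1)$ and $b_0=2$. For $t\in[1,2]$, define

$$\Gamma(t)=\sum_{j=1}^n\mu_j\big[(b_jt-1)^+-(b_jt-2)^+\big].$$

An odd term equals $\sigma(2\min\{t,t_j\}-t_j)$, and an even term equals $2\sigma(t-t_j)^+$. So the slope of $\Gamma$ on $(t_j,t_{j+1})$ is $\sigma(n-2)$ for odd $j$ and $\sigma n$ for even $j$. Consequently,

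$$\Gamma(t_j)=\sigma(n-1)t_j-\kappa+(-1)^{j+1}\vartheta,\qquad\kappa:=\sigma\Big(\sum_{i\text{ odd}}t_i-t_1\Big)+\vartheta\in[0,1/8].\tag{19}$$

Finally, let

$$A=2-\frac{\sigma(n-1)}{\mu_0}\in[9/5,2],\qquad B=\frac{2+\kappa}{\mu_0}-2\in(0,7/5].$$

**The source.** Let $\gamma$ be a small reciprocal of an integer. Choose an integer $D\ge\gamma^{-2}$ that makes all lengths below integers, and put $\lambda=\gamma D^2$. A *path* is a sequence of distinct states traversed deterministically. All paths are disjoint.

- A home state $o$ is left with probability $\nu$. The source then picks $j\in\{1,\dots,n\}$ uniformly and follows a path of $t_jD-1$ states to a state $x$.
- From $x$, it moves to $y_i$ with probability $\mu_i$ for $i\ge1$. It moves to each of $1/\gamma$ copies of $y_0$ with probability $\gamma\mu_0$.
- Each state of type $y_i$ has self-transition probability $\gamma b_i$. From a copy of $y_0$, with probability $\gamma A$, the source follows a path of $BD/A$ states back to $x$.
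- All remaining transitions from the $y$-states enter a path of $D$ states leading to $o$.

A *round* is an excursion away from $o$. It is *clean* if the slot before it has zero AoII. We charge a round its total AoII and $\lambda$ per transmission. We add a further $\lambda$ if it ends with an estimate other than $o$.

**The cost of a clean round.** Fix $t=t_j$. Let $F(t)=\Theta(D^2)$ be the expected total AoII of the round if the estimate is never correct during it.

Call a transition *rare* if it is a self-transition, an entry into the return path, or a move from $x$ to an already visited copy of $y_0$. Rounds with two or more rare transitions contribute $O(\gamma^2D^2)=O(\gamma\lambda)$ to the expected squared length. They therefore contribute $O(\gamma\lambda)$ to the expected AoII under any policy.

In the remaining rounds, at most one state is repeated, and the estimate can be correct only at that repetition. There are two cases.

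- A correct estimate at a repeated $y_i$ saves $tD^2+O(D)$.
- A correct estimate at a repeated $x$ saves $(t+B/A)D^2+O(D)$.

Consider the estimate held just after the first slot at a $y$-state, of type $i$. Give it the value $b_it$ if it equals that state. Give it the value $At+B$ if it equals $x$ and $i=0$. Give it the value zero otherwise. Since $D\le\gamma\lambda$, the expected total AoII is at least

$$F(t)-\lambda E[\text{value}]-O(\gamma\lambda).\tag{20}$$

Equality holds up to $O(\gamma\lambda)$ if no later transmission is made in the round.

Define the *gain* as the value minus the transmission and end-of-round charges, in units of $\lambda$. Suppose no transmission is made before $x$. Waiting at $x$ gives an expected gain of at most

$$G_0(t)=\sum_{i\ge0}\mu_i(b_it-2)^+.$$

Since $At+B\ge2t-1$, a decoded transmission at $x$ gives at most

$$G_1(t)=-2+\mu_0(At+B)+\sum_{i\ge1}\mu_i(b_it-1)^+.$$

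Both bounds are attained when $p=1$. By (19),

$$G_1(t_j)-G_0(t_j)=(-1)^{j+1}\vartheta.\tag{21}$$

A transmission before $x$, or a failed transmission at $x$, lowers the best possible gain to at most $\max\{G_0,G_1\}-1$. This follows from $(bt-1)^+-1\le(bt-2)^+$.

In a clean round, the rule in force up to the first visit to $x$ is selected independently of $j$. At the configuration $(x,o,0)$, an $m$-threshold rule disagrees with the alternating pattern (21) at no fewer than $(n-1-m)/2\ge n/4$ of the ages $t_jD$. Put

$$K^*=\frac1n\sum_{j=1}^n\big[F(t_j)-\lambda\max\{G_0(t_j),G_1(t_j)\}\big]=\Theta(D^2).$$

For every $p$, a clean round under an $m$-threshold mixture therefore has expected charge at least

$$K_0=K^*+\lambda\vartheta/4-O(\gamma\lambda).\tag{22}$$

**Long-run averages.** A *cycle* is a round followed by a stay at $o$. Cycle lengths are i.i.d. and do not depend on the policy. Let $\bar\tau$ be their mean.

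Put $k=\lceil\sqrt{2(K_0+\lambda)}\rceil$, and consider a stay of at least $k$ slots. If the next round is not clean, the estimate was wrong throughout the stay, which costs at least $K_0+\lambda$. This covers both the end-of-round charge and the amount $K_0$ for the next round. If the next round is clean, any end-of-round charge has been paid by an actual transmission during the stay.

Shorter stays have probability at most $\nu k$. Now sum over the cycles that begin before time $T$. For a fixed source and $J_\pi<\infty$, their cost after time $T$ is $o(T)$ by (1). Hence every $m$-threshold mixture satisfies

$$\bar\tau(J_\pi+\lambda C_\pi)\ge K_0-\nu k(K_0+\lambda).\tag{23}$$

For comparison, let $\pi^\circ$ transmit at $o$ whenever the estimate is wrong. In clean rounds, let it make the choices that attain $\max\{G_0,G_1\}$ when $p=1$. Let it wait in all other slots. For sufficiently small $\nu>0$ and $1-p>0$, equation (20) gives

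$$\bar\tau(J_{\pi^\circ}+\lambda C_{\pi^\circ})\le K^*+O(\gamma\lambda),$$

and the last term of (23) is at most $\gamma\lambda$.

Set $R=C_{\pi^\circ}>0$, so that $J^*(R)\le J_{\pi^\circ}$. Every feasible $m$-threshold mixture then satisfies

$$\bar\tau(J_\pi-J_{\pi^\circ})\ge\lambda\big(\vartheta/4-O(\gamma)\big),$$

while $\bar\tau J_{\pi^\circ}=O(D^2)$. Choose $\gamma=\vartheta/k_0$ for a sufficiently large absolute integer $k_0$. The relative loss is then $\Omega(\gamma\vartheta)=\Omega(m^{-4})$. ∎
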